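# A Study of Non-Rigid Registration with Coarse-to-Fine Tangent Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large displacements between two images are usually computed by linearizing a transformation manifold at each level of a Gaussian pyramid. Existing guarantees for this procedure concern global transformations or rest on assumptions about each level. We prove a guarantee for non-rigid and discontinuous motion. The image is a picture with edges plus a Gaussian texture with a power-law spectrum, and both observations may be noisy. The algorithm fits a local affine map on a window of fixed size, makes one tangent step per level, and halves the filter size. A $5\times5$ window suffices for the spectrum of natural images. We show that the expected area on which it loses track is at most a constant times the Huber total variation energy of the flow, plus explicit initialization and noise terms. The constant depends neither on the number of levels nor on the size of the displacement. The proof links the convergence of the pyramid to Dorronsoro's theorem on affine approximation. We also show that the dependence on the energy is sharp and that the accuracy under noise is minimax optimal. Two natural variants of the algorithm fail almost surely under an arbitrarily small zoom.

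*Keywords.* Image registration, tangent distance, optical flow, hierarchical registration methods, convergence analysis.

## 1 Introduction

Registering two images means finding, for each point of a target image, the corresponding point of a reference image. When the correspondence has few parameters, the transformed copies of the reference form a manifold. The tangent distance method [1] estimates the parameters by projecting the target on a tangent space of this manifold. On a small window, it is the method of Lucas and Kanade [2]. Since the linearization is valid only over about one pixel, it is run on a pyramid of filtered images, from coarse to fine [3, 4, 5].

The practical behavior of such pyramids is well known. They recover displacements of many pixels on rough images. They fail near motion boundaries and on objects that move farther than their own size [6]. The theory accounts for little of this. Vural and Frossard [7] bound the error of a tangent step and prove convergence of the hierarchical method for smooth images and finite-dimensional transformation models. Their admissible initial error is inversely proportional to the dimension of the model and to the curvature of the *unfiltered* manifold. It is therefore no larger than the one they obtain without a pyramid, and it vanishes for images with edges or fine texture, whose manifolds are not differentiable [8].

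We study the pyramid for general deformations of such images. The main difficulty is that refinement does not make the problem easier. A scale-invariant image is equally rough at every level, every level may present a badly conditioned window, and any error is doubled at the next level. Adding up the risks of the levels gives a bound that deteriorates with the resolution.

We first show that the risk of a level is governed by the distance $\beta_k$ of the deformation from an affine map at that scale. **Apart from noise and initialization, the probability of ever losing a point is at most a constant times $\sum_k\beta_k^2$.** This sum is a classical object of harmonic analysis [9, 10]. For a Lipschitz map it is finite almost everywhere, although its terms have no prescribed rate of decay.

Integrating over the image gives our main result. **The expected area on which the pyramid fails is bounded by a constant times the Huber energy of the flow, uniformly in the number of levels.** This energy is quadratic in small gradients, like that of Horn and Schunck [11], and equals the total variation on large gradients and jumps. It is a common regularizer in optical flow [12], although the algorithm studied here uses no regularization.

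We then examine the limits of this guarantee. Small fast objects are provably lost, and they attain the bound. Under white noise, **the pyramid attains the minimax rate for Lipschitz flows.** Finally, **the guarantee is false if the local model is a translation, or if the reference is filtered before it is transformed.**

Section 2 describes the model and the algorithm. Section 3 treats one level, and Section 4 contains the convergence theorems. Their limits are studied in Section 5. Section 6 compares the results with earlier work, and Section 7 concludes. All proofs are in the appendices.

## 2 Non-Rigid Registration with Tangent Distance

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and the area, $\|\cdot\|$ for the operator norm, and $D(x,r)$ for an open disc. The filters are

$$G(y)=\pi^{-1}e^{-|y|^2},\qquad G_\rho(y)=\rho^{-2}G(y/\rho),\qquad \rho_k=2^{-k}\rho_0 .$$

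The pyramid uses the levels $0\le k<K$, where $K=\infty$ is allowed. Fix $\alpha\in(0,4)$ and $B\ge4$, and put

$$H=\alpha/2-1,\qquad \theta=\min\{\alpha,2\}/4 .$$

**The image.** The clean image is $p=p_0+g$. The texture $g$ is a centered Gaussian random distribution with stationary increments. For Schwartz functions $f$ of integral zero, it satisfies

$$\mathbb E\langle g,f\rangle^2=\int|\hat f(\omega)|^2S(\omega)\,d\omega,\qquad B^{-1}|\omega|^{-\alpha}\le S(\omega)\le B|\omega|^{-\alpha}. \tag{1}$$

The pairing extends in mean square to those $f\in L^2$ of integral zero for which $\int(1+|y|)|f|<\infty$. The contrast of $g$ at scale $\rho$ is of order $\rho^H$. Natural images have $\alpha$ close to $2$ [13].

The picture $p_0$ is a deterministic function with

$$\sup|p_0|+\sup_{x,r}\frac{|Dp_0|(D(x,r))}{r}\le B\rho_k^H\qquad(0\le k<K), \tag{2}$$

where $|Dp_0|$ is its variation measure. For $\alpha=2$ the right side is just $B$. For a suitable $B$, the model then covers any compactly supported, piecewise smooth picture with finitely many smooth edges, plus an arbitrarily faint texture. For $\alpha<2$, condition (2) need only be checked at $k=0$. For $\alpha>2$ it limits the depth unless $p_0=0$.

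**The deformation.** The flow $u:\mathbb R^2\to\mathbb R^2$ is a deterministic Borel map with $\int|u|(1+|y|)^{-j}dy<\infty$ for some $j$. We assume that $\varphi(y)=y+u(y)$ has bounded compression:

$$|\varphi^{-1}(E)|\le B|E|\quad\text{for all Borel sets }E. \tag{3}$$

The map $\varphi$ may be discontinuous and non-injective, and it may be related to $p_0$ in any way. The deformed image is defined by $\langle p\circ\varphi,f\rangle=\langle p,\varphi_\#f\rangle$, where $\varphi_\#f$ is the density of the image of $f\,dy$ under $\varphi$. The observed reference and target are

$$\tilde p=p+\sigma w_1,\qquad q=p\circ\varphi+n+\sigma w_2 .$$

Here $w_1,w_2$ are standard white noises, independent of each other and of $g$. The deterministic tempered distribution $n$ represents any further discrepancy. As $g$ is defined modulo constants, the pair $(\tilde p,q)$ is observed up to a common additive constant, which cancels in the algorithm.

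**The algorithm.** The window is a fixed set $W\subset\mathbb R^2$ of $N$ points, where

$$N>6+4/\theta . \tag{4}$$

Fifteen points suffice for $\alpha\ge2$, and the window $\{-2,\dots,2\}^2$ suffices for $\alpha>16/19$.

Fix a point $x$ of the target. A parameter $\lambda=(t,L)\in\mathbb R^2\times GL_2(\mathbb R)$ defines the affine map $a_\lambda(y)=x+t+L(y-x)$. The transformation manifold and the target at level $k$ are

$$F_k(\lambda)=\big[G_{\rho_k}*(\tilde p\circ a_\lambda)(x+\rho_kz)\big]_{z\in W},\qquad Q_k=\big[G_{\rho_k}*q\,(x+\rho_kz)\big]_{z\in W}.$$

Parameters are measured in pixels of that level, by the norm $|(t,L)|_k=(\rho_k^{-2}|t|^2+|L|^2)^{1/2}$. The algorithm starts from $\lambda_0=(0,I)$ and sets

$$\lambda_{k+1}=\lambda_k+\Delta_k,\qquad \Delta_k=\arg\min_\Delta\big|Q_k-F_k(\lambda_k)-DF_k(\lambda_k)\Delta\big| . \tag{5}$$

The step is discarded, so that $\lambda_{k+1}=\lambda_k$, if the minimizer is not unique, if $|\Delta_k|_k>1$, or if the new matrix is singular.

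Write $\lambda_k=(t_k,L_k)$. We call $x$ **lost** if $|t_k-u(x)|>\rho_k$ for some integer $k\le K$. A point that is not lost has pixel accuracy at every level. If $K=\infty$, its displacement is recovered exactly.

Constants $C,c>0$ depend only on $\alpha,B,W$ and, where they occur, on the parameters $\Lambda,m,d$ introduced below. In particular they do not depend on $x,u,\sigma,\rho_0,k$ or $K$.

## 3 Analysis of the Alignment Error at One Level

### 3.1 Upper bound for the alignment error

Fix $\Lambda\ge1$ and deterministic matrices $A_0,A_1,\dots$ with $\|A_k\|,\|A_k^{-1}\|\le\Lambda$. We compare the estimate at level $k$ with $\lambda_k^*=(u(x),A_k)$. Let $f_k=\rho_k^{-H}F_k$ and equip the parameter space with $|\cdot|_k$. Three quantities govern a step:

- the *conditioning* $s_k$, which is the smallest singular value of $Df_k(\lambda_k^*)$;
- the *curvature* $\kappa_k$, which is the supremum of $\|D^2f_k(\lambda)\|$ over $|\lambda-\lambda_k^*|_k\le1/(2\Lambda)$;
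- the *residual* $\zeta_k=|\rho_k^{-H}Q_k-f_k(\lambda_k^*)|$.

**Lemma 1.** *Let $\delta_k=|\lambda_k-\lambda_k^*|_k$. If $s_k>0$, $\delta_k\le1/(2\Lambda)$ and $\kappa_k\delta_k\le s_k/2$, then $\Delta_k$ is unique and*

$$|\lambda_k+\Delta_k-\lambda_k^*|_k\le\frac{\kappa_k\delta_k^2+2\zeta_k}{s_k}.$$

This is the standard Gauss–Newton estimate, of the same type as [7, Theorem 1]. Its short proof is in Appendix A.

### 3.2 Alignment error on filtered textures

Define the deviation from affine motion and the noise level by

$$\beta_k=\int\Big|\frac{\varphi(x+\rho_ky)-\varphi(x)}{\rho_k}-A_ky\Big|\,e^{-|y|}\,dy,$$

$$\nu_k=\sigma\rho_k^{-\alpha/2}+\rho_k^{-H}\max_{z\in W}|G_{\rho_k}*n\,(x+\rho_kz)| .$$

**Lemma 2.** *Suppose that $\beta_k,\nu_k\le1$. For all $m\ge2$, $0<d<N-6$ and $\tau>0$,*

$$\mathbb E\,\kappa_k^m\le C,\qquad \mathbb P(s_k\le\tau)\le C\tau^d,\qquad \mathbb E\,\zeta_k^m\le C(\beta_k^\theta+\nu_k)^m .$$

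The lemma is proved in Appendix B. The curvature and the conditioning obey the same bounds at all levels, and only the residual can improve. By Lemma 1, a badly conditioned window is harmless when the residual and the incoming error are small enough. The next section exploits this.

## 4 Convergence analysis of the pyramid

### 4.1 Convergence at one point

**Theorem 1.** *For every $x$, every $K\le\infty$ and every sequence $(A_k)$ as above, let*

$$\Sigma=|\lambda_0-\lambda_0^*|_0^2+\sum_{k\le K}\beta_k^2+\sum_{k<K}\nu_k^2 .$$

*With probability at least $1-C\Sigma$, no step is discarded and $|\lambda_k-\lambda_k^*|_k\le1$ for all $k\le K$. In particular, $\mathbb P(x\text{ is lost})\le C\Sigma$.*

Appendix C.1 contains the proof. It keeps the error below a power of a slowly varying envelope of the $\beta_k$, and it requires no independence between levels. Since no step is discarded on the good event, the theorem also holds without the safeguard.

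For a global affine transformation without noise, we may take all $A_k$ equal to its matrix $A$, and every $\beta_k$ vanishes. The failure probability is then at most $C(|u(x)|^2/\rho_0^2+|A-I|^2)$. Thus the basin of attraction is proportional to the coarsest filter size, although the unfiltered manifold has no finite curvature.

### 4.2 Convergence on the whole image

Let $u$ have locally bounded variation. Split its derivative into absolutely continuous and singular parts, $Du=\nabla u\,dx+D^su$. The Huber energy of $u$ is

$$\mathcal E(u)=\int_{\mathbb R^2}\min\{|\nabla u|^2,|\nabla u|\}\,dx+|D^su|(\mathbb R^2).$$

**Theorem 2.** *For every measurable $U\subset\mathbb R^2$ and every $K\le\infty$,*

$$\mathbb E\,\big|\{x\in U:\ x\text{ is lost}\}\big|\le C\Big(\mathcal E(u)+\frac1{\rho_0^2}\int_U|u|^2+\int_U\min\Big\{1,\sum_{k<K}\nu_k^2\Big\}\Big).$$

*If $n=0$, the last integral is at most $C\sigma^2\rho_K^{-\alpha}|U|$ for finite $K$, and it vanishes for all $K$ when $\sigma=0$.*

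The proof, in Appendices C.2 and C.3, integrates Theorem 1 by means of a weak-type form of Dorronsoro's theorem.

The second term requires the first filter to be large compared with the displacements. The third requires the pyramid to stop before noise dominates the texture. The first is the cost of the motion itself. Smooth motion with strain at most $\varepsilon$ costs $C\varepsilon^2$ per unit area. A motion boundary of length $\ell$, across which the flow jumps by $J$, costs $CJ\ell$. This is the area of a band whose width is proportional to the jump.

For example, take $\alpha=2$, no noise, a nonzero $u\in L^2$, and $\rho_0$ large. Starting from the zero flow, the algorithm recovers $u$ *exactly* outside a set of expected area $C\mathcal E(u)$. It performs no search, and it solves one least squares problem in six unknowns per point and per bit of precision.

## 5 Analysis of the limits of the method

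In this section $p_0=0$ and $n=0$. The three theorems are proved in Appendix D.

### 5.1 Small objects with large displacements

**Theorem 3.** *Let $\sigma=0$ and $K=\infty$. Let $u=(J,0)$ on $D(0,r)$ and $u=0$ elsewhere. There is a constant $C_0$ with the following property. If $\rho_0\ge J\ge C_0r$, then each $x\in D(0,r)$ satisfies*

$$\mathbb P\Big(\liminf_k|t_k-u(x)|\ge J/4\Big)\ge\tfrac12 .$$

The coarse levels follow the background, and the fine levels cannot undo this. For $J=C_0r$ the expected lost area is at least $\pi r^2/2=\mathcal E(u)/(4C_0)$, however large $\rho_0$ is. Hence the linear dependence on $\mathcal E(u)$ in Theorem 2 cannot be improved.

### 5.2 Accuracy under noise

Let $U=[0,1]^2$. Let $\mathcal U_\varepsilon$ be the class of $\varepsilon$-Lipschitz flows that vanish outside $U$, and assume $0<\sigma\le\varepsilon\le1/2$.

**Theorem 4.** *(i) Let $\rho_0=1$, and let $K$ be the last index with $\rho_K\ge(\sigma/\varepsilon)^{2/\alpha}$. For every $u\in\mathcal U_\varepsilon$,*

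$$\mathbb E\,\big|\{x\in U:|t_K-u(x)|>2(\sigma/\varepsilon)^{2/\alpha}\}\big|\le C\varepsilon^2 .$$

*(ii) Let $1<\alpha<4$. For every estimator $\hat u$ based on $(\tilde p,q)$, there is $u\in\mathcal U_\varepsilon$ such that*

$$\mathbb E\,\big|\{x\in U:|\hat u(x)-u(x)|\ge c\,\varepsilon\,\sigma^{2/\alpha}\}\big|\ge\tfrac1{16}.$$

For a fixed small $\varepsilon$, the best achievable accuracy is therefore of order $\sigma^{2/\alpha}$, and a final filter of that size attains it. Even exhaustive search over deformations can improve only the constant.

### 5.3 Choice of the local model and of the order of filtering

Consider two variants of (5) with the same rule for discarding steps. Variant (a) fixes $L=I$ and estimates only $t$, as the usual Lucas–Kanade tracker does. Variant (b) keeps the affine model but transforms the filtered reference. That is, it replaces $F_k(\lambda)$ by $[(G_{\rho_k}*p)(a_\lambda(x+\rho_kz))]_{z\in W}$.

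**Theorem 5.** *Let $W=\{-2,\dots,2\}^2$, $S(\omega)=|\omega|^{-\alpha}$, $\sigma=0$ and $K=\infty$. Let $\varphi(y)=\mu y$ with $1<\mu<2$, and fix any $x$. Almost surely, $t_k$ does not converge to $u(x)$ in variant (a), and $\lambda_k$ does not converge to $(u(x),\mu I)$ in variant (b).*

By contrast, Theorem 1 shows that algorithm (5) loses the origin with probability at most $C(\mu-1)^2$. Each variant has a modeling error that does not decay along the pyramid, and some level eventually amplifies it. The theorem concerns unlimited depth and does not exclude good performance on a few levels.

## 6 Discussion of Related Work

The algorithm is not new. Hierarchical affine alignment appears in [3, 4, 5], and filtering after the transformation amounts to the shape-adapted smoothing of [14]. The effect of the transformation on the proper smoothing kernel is also studied in [15].

Our starting point is [7]. From it we take the description of a step by curvature, metric and noise, and the observation that filtering does not commute with scaling. There the failure to commute is treated as additional noise on the whole image. Theorem 5 shows that it prevents convergence when the window shrinks with the filter. The same authors analyze hierarchical descent for translations in [16].

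The closest earlier result on non-rigid motion is that of Lefébure and Cohen [17]. They treat translations with ideal low-pass filters. They then give sufficient conditions for a multiscale scheme to converge under a local rigidity hypothesis on the deformation. Buchanan et al. [18] obtain convergence guarantees for the affine registration of multichannel spike images. Kruse et al. [19] analyze frequency marching on the rotation group, assuming that the changes of the objective between levels have a small sum. Dirnstorfer [20] gives the doubling argument for pyramids, assuming a base estimator with a uniform error bound. He also notes that the unresolved band at a discontinuity should be proportional to the jump. That small fast structures are lost is an observation emphasized by Brox and Malik [6].

Theorem 2 assumes nothing about the conditioning or the success of individual levels, and it allows discontinuous flows. To our knowledge, no bound on the failure set that is uniform in the depth was previously known. Theorem 4 complements the parametric Cramér–Rao bounds of [21] with a nonparametric rate and an algorithm that attains it.

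The tools are classical. The square summability of affine approximation errors is due to Dorronsoro [9], and its geometric counterpart to Jones [10]. Lemma 3 combines it with Lipschitz truncation and the Marcinkiewicz integral [22]. The bound on $s_k$ uses the net argument of random matrix theory, and Theorem 4(ii) uses Assouad's method [23].

## 7 Conclusion

The coarse-to-fine tangent distance method recovers non-rigid motion of textured images outside a set whose expected area is controlled by the Huber energy of the flow, at any resolution. The dependence on the energy is sharp, and the accuracy under white noise has the optimal order for $1<\alpha<4$.

We have not optimized the constants. The analysis needs a texture that is independent of the flow, and Theorem 2 counts regions of large strain as possible failures. Newly exposed content enters only through the term $n$. A similar guarantee for variational warping methods, which couple all points of the image, remains to be found.

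## Appendix A. Proof of Lemma 1

Let $T=Df_k(\lambda_k)$. Its smallest singular value is at least $s_k-\kappa_k\delta_k\ge s_k/2$. Hence $T$ is injective, and its pseudoinverse satisfies $T^+T=I$ and $\|T^+\|\le2/s_k$. Therefore

$$\lambda_k+\Delta_k-\lambda_k^*=T^+\big(\rho_k^{-H}Q_k-f_k(\lambda_k)-T(\lambda_k^*-\lambda_k)\big).$$

By Taylor's formula, the vector in parentheses has norm at most $\zeta_k+\kappa_k\delta_k^2/2$. ∎

## Appendix B. Proof of Lemma 2

### B.1 Normalization

We drop the index $k$. Put $G^z=G(\cdot-z)$ and

$$P(y)=\rho^{-H}p(\varphi(x)+\rho Ay),\qquad \psi(y)=\rho^{-1}A^{-1}\big(\varphi(x+\rho y)-\varphi(x)\big).$$

Define $\tilde P$ and $P_0$ from $\tilde p$ and $p_0$ in the same way. Changes of variables in (1)–(3), together with $2H+2=\alpha$, give the following facts.

- The Gaussian part of $P$ has a spectral density between $c|\omega|^{-\alpha}$ and $C|\omega|^{-\alpha}$.
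- The difference $\tilde P-P$ is an independent white noise of level at most $C\nu$.
- We have $|P_0|\le C$, and $|DP_0|$ gives mass at most $C$ to every unit disc.
- We have $|\psi^{-1}(E)|\le C|E|$ and $\int|\psi(y)-y|e^{-|y|}dy\le C\beta$.

Also $G^z(y)\le Ce^{-|y|}$ for $z\in W$.

Write $\lambda=\lambda^*+(\rho Ab,AM)$, and identify $\xi=(b,M)\in\mathbb R^6$ with the vector field $\xi(y)=b+My$. The norms $|\xi|$ and $|\lambda-\lambda^*|_k$ agree within a factor $\Lambda$, so it suffices to work with $\xi$ in the ball $|\xi|\le1/2$. In these coordinates,

$$f(\xi)_z=\langle\tilde P,(\mathrm{id}+\xi)_\#G^z\rangle,\qquad (Df(0)\xi)_z=-\langle\tilde P,\operatorname{div}(G^z\xi)\rangle .$$

### B.2 Analysis of the curvature

For $|\xi|\le1/2$, the $\xi$-derivatives of orders $1$ to $6$ of the Gaussian density $(\mathrm{id}+\xi)_\#G^z$ form a bounded set of Schwartz functions of integral zero. The corresponding derivatives of $f$ thus have bounded $m$-th moments, uniformly in $\xi$.

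On a ball of $\mathbb R^6$, the Sobolev inequality gives $\sup\|D^2f\|\le C\|D^2f\|_{W^{4,2}}$. Minkowski's inequality now yields $\mathbb E\kappa^m\le C$. We also have $\mathbb E\|Df(0)\|^m\le C$.

### B.3 Analysis of the conditioning

Fix $\xi\ne0$. We have

$$\operatorname{div}(G^z\xi)=G^zR_z,\qquad R_z(y)=\operatorname{tr}M-2(y-z)\cdot\xi(y).$$

At most one of the polynomials $R_z$ is zero. Indeed, suppose $R_z=R_{z'}=0$ with $z\neq z'$. Taking $y=z$ gives $\operatorname{tr}M=0$. Then $\xi(y)$ is orthogonal to both $y-z$ and $y-z'$. So $\xi$ vanishes off a line, and hence everywhere, which is a contradiction.

Nonzero polynomials multiplied by distinct exponentials $e^{2z\cdot y}$ are linearly independent. The functions $G^zR_z$ therefore span a space of dimension at least $N-1$.

Consider their Gram matrix for the inner product with Fourier weight $|\omega|^{-\alpha}$. It is continuous in $\xi$ and has rank at least $N-1$. By compactness, its $(N-1)$-th largest eigenvalue is at least $c$ on the sphere $|\xi|=1$. The covariance of the Gaussian vector $Df(0)\xi$ dominates a constant multiple of this matrix. Some orthogonal projection of that vector, of dimension $N-1$, thus has a density bounded by $C$. Whatever its mean,

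$$\mathbb P(|Df(0)\xi|\le2\tau)\le C\tau^{N-1}\qquad(|\xi|=1).$$

We may assume $\tau\le1$. Put $\epsilon=(N-6-d)/5$, and take a $\tau^{1+\epsilon}$-net of the unit sphere of $\mathbb R^6$ with at most $C\tau^{-5-5\epsilon}$ points. Suppose that $\|Df(0)\|\le\tau^{-\epsilon}$ and that the smallest singular value of $Df(0)$ is at most $\tau$. Then $|Df(0)\xi|\le2\tau$ at some point of the net. Consequently

$$\mathbb P(s\le\tau)\le C\tau^{\epsilon m}+C\tau^{N-6-5\epsilon}.$$

Taking $m\ge d/\epsilon$ gives the claim.

### B.4 Analysis of the residual

The $z$-th entry of the residual is $\langle P,\chi\rangle$, where $\chi=\psi_\#G^z-G^z$, plus noise terms of $L^m$ norm at most $C\nu$. If $\beta=0$, then $\chi=0$, so assume $\beta>0$.

*The texture.* We have

$$|\hat\chi(\omega)|\le|\omega|\int|\psi(y)-y|G^z(y)\,dy\le C\beta|\omega| .$$

The function $\psi_\#G^z$ is a probability density bounded by $C$, so $\|\chi\|_{L^2}\le C$. Use the first bound for $|\omega|\le R$ and the second for $|\omega|>R$. With $R=\beta^{-1/2}$,

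$$\int|\hat\chi|^2|\omega|^{-\alpha}d\omega\le C(\beta^2R^{4-\alpha}+R^{-\alpha})\le C\beta^{\alpha/2}.$$

The Gaussian part of $\langle P,\chi\rangle$ thus has $L^m$ norm at most $C\beta^{\alpha/4}$.

*The picture.* Let $P_1$ be $P_0$ smoothed by a mollifier of radius $r=\beta^{1/2}$, and let $P_2=P_0-P_1$. The function $P_1$ is $(C/r)$-Lipschitz, so $|\langle P_1,\chi\rangle|\le C\beta/r$.

The function $P_2$ is bounded by $C$. By the variation bound, its $L^1$ norm on any unit disc is at most $Cr$, so $\int|P_2|e^{-|y|}dy\le Cr$. Separating the set where $|\psi(y)-y|>1$ gives

$$\int|P_2\circ\psi|\,G^z\le C\beta+C\int|P_2(\psi(y))|e^{-|\psi(y)|}dy\le C\beta+Cr,$$

where the last step uses bounded compression. Hence $|\langle P_0,\chi\rangle|\le C\beta^{1/2}$.

Both contributions are at most $C\beta^\theta$. ∎

## Appendix C. Proof of the results on convergence

### C.1 Proof of Theorem 1

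We may assume $K\ge1$ and $\Sigma<\infty$. Let $\delta>\delta_0$ be arbitrary. For $0\le j<K$ and $k\geq 0$, put

$$a_j=\beta_j+\beta_{j+1}+\nu_j+\delta\,\mathbf 1_{j=0},\qquad b_k=\sup_{j<K}2^{-|k-j|}a_j .$$

Then $b_k>0$ and $b_{k+1}\ge b_k/2$. Moreover,

$$\sum_kb_k^2\le\tfrac53\sum_ja_j^2\le C(\Sigma+\delta^2).$$

It suffices to bound the probability of failure by $C\sum_kb_k^2$ and let $\delta\downarrow\delta_0$. We may assume that all $b_k$ are below a small constant $b_*$, since the bound is otherwise trivial.

By (4), we can choose $d\in(4/\theta,N-6)$. Then choose $\eta\in(0,\theta/4)$ with $(\theta/2-2\eta)d\ge2$. Call level $k$ *good* if

$$s_k\ge b_k^{\theta/2-2\eta},\qquad \kappa_k\le b_k^{-\eta},\qquad \zeta_k\le b_k^{\theta-\eta}.$$

These conditions involve the deterministic parameter $\lambda_k^*$ and not the iterates. Lemma 2 and Markov's inequality with $m=2/\eta$ show that level $k$ fails to be good with probability at most $Cb_k^2$.

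Suppose that all levels are good. We prove by induction that

$$\delta_k\le b_k^{\theta/2}. \tag{6}$$

This holds for $k=0$ because $\delta_0\le b_0\le1$. Assume it at some $k<K$. For small $b_*$, we have $\delta_k\le1/(2\Lambda)$ and $\kappa_k\delta_k\le b_k^\eta s_k\le s_k/2$. Lemma 1 gives

$$|\lambda_k+\Delta_k-\lambda_k^*|_k\le3b_k^{\theta/2+\eta}.$$

For small $b_*$, the step has norm less than $1$ and the new matrix is invertible. So the step is accepted.

Substituting $y=2y'$ and using the triangle inequality,

$$\int|(A_k-A_{k+1})y|\,e^{-|y|}dy\le\beta_{k+1}+8\beta_k .$$

Hence $|A_k-A_{k+1}|\le Cb_k$. Since $|\cdot|_{k+1}\le2|\cdot|_k$, we obtain, again for small $b_*$,

$$\delta_{k+1}\le6b_k^{\theta/2+\eta}+Cb_k\le(b_k/2)^{\theta/2}\le b_{k+1}^{\theta/2}.$$

This proves (6) and the theorem. ∎

### C.2 Affine approximation of flows of finite energy

**Lemma 3.** *Let $\mathcal E=\mathcal E(u)<\infty$. There are a closed set $Z$ and matrices $A_k(x)$, continuous in $x$, such that $\|A_k(x)-I\|\le1/2$ and*

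$$|\mathbb R^2\setminus Z|+\int_Z\min\Big\{1,\ |A_0(x)-I|^2+\sum_{k\ge0}\beta_k(x)^2\Big\}dx\le C\mathcal E .$$

*Proof.* **Step 1: truncation.** For a small absolute constant $\epsilon\in(0,1)$, let

$$Z=\{x:\ |Du|(D(x,r))\le\epsilon\pi r^2\text{ for all }r>0\},\qquad \Omega=\mathbb R^2\setminus Z .$$

The set $Z$ is closed. The measure $|Du|$ is at most $(\epsilon/2)dx$ plus a measure of mass at most $2\mathcal E/\epsilon$. The weak-type maximal inequality gives $|\Omega|\le C\epsilon^{-2}\mathcal E$.

Let $x\in Z$. By the Poincaré inequality for functions of bounded variation [24], the mean oscillation of $u$ on $D(x,r)$ is at most $C\epsilon r$. Summing over dyadic radii shows that the means of $u$ converge to a value $\bar u(x)$ and that

$$\int_{D(x,r)}|u-\bar u(x)|\le C\epsilon r^3\qquad(r>0). \tag{7}$$

We have $\bar u=u$ almost everywhere on $Z$. For $x,x'\in Z$ at distance $r$, apply (7) to the discs $D(x,r)\subset D(x',2r)$. This shows that $\bar u$ is $C\epsilon$-Lipschitz on $Z$. Extend it to a $C\epsilon$-Lipschitz map $v$ on $\mathbb R^2$, and fix $\epsilon$ so that $\|\nabla v\|\le1/2$.

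Two functions of locally bounded variation have the same approximate gradient almost everywhere on the set where they agree [24]. Thus $\nabla v=\nabla u$ almost everywhere on $Z$, where also $|\nabla u|\le\epsilon$. It follows that

$$\int|\nabla v|^2\le\mathcal E+C|\Omega|\le C\mathcal E .$$

Set $A_k=I+G_{\rho_k}*\nabla v$. Then $\|A_k-I\|\le1/2$ and $\int|A_0-I|^2\le C\mathcal E$.

Let $\beta_k'$ be defined like $\beta_k$, with $v$ in place of $u$. For almost every $x\in Z$ we have $u(x)=v(x)$, and hence

$$\beta_k\le\beta_k'+h_k,\qquad h_k(x)=\rho_k^{-3}\int|u(y)-v(y)|e^{-|y-x|/\rho_k}dy .$$

**Step 2: the Lipschitz part.** For fixed $y$, consider the function

$$x\mapsto v(x+\rho y)-v(x)-\rho\,(G_\rho*\nabla v)(x)\,y .$$

It is in $L^2$, and for $\omega\neq0$ its Fourier transform is $\hat v(\omega)\,\Phi(\rho\omega,y)$, where

$$\Phi(\omega,y)=e^{i\omega\cdot y}-1-i(\omega\cdot y)e^{-|\omega|^2/4}.$$

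We have $|\Phi(\omega,y)|\le C(1+|y|)^2\min\{|\omega|^2,1\}$. Therefore

$$\sum_k\rho_k^{-2}|\Phi(\rho_k\omega,y)|^2\le C(1+|y|)^4|\omega|^2 .$$

The Cauchy–Schwarz inequality in $y$ and Plancherel's theorem give

$$\int\sum_k(\beta_k')^2dx\le C\int|\nabla v|^2\le C\mathcal E .$$

**Step 3: the remainder.** Decompose $\Omega$ into Whitney squares $\Omega_j$ with disjoint interiors and sides $\ell_j$, so that $\ell_j\le\operatorname{dist}(\Omega_j,Z)\le C\ell_j$ [22]. Apply (7) at a point of $Z$ nearest to $\Omega_j$. As $v$ is Lipschitz and equals $\bar u$ at that point,

$$\int_{\Omega_j}|u-v|\le C\ell_j^3 .$$

Next, $\sum_k\rho_k^{-3}e^{-r/\rho_k}\le Cr^{-3}$, and $\int_Z|x-y|^{-3}dx\le2\pi/\ell_j$ for $y\in\Omega_j$. Since $u=v$ almost everywhere on $Z$,

$$\int_Z\sum_kh_k\,dx\le C\sum_j\ell_j^2=C|\Omega|\le C\mathcal E .$$

Finally, $\min\{1,\sum h_k^2\}\le\sum h_k$. The integrand in the lemma is thus at most $|A_0-I|^2+2\sum(\beta_k')^2+2\sum h_k$, and each term has been bounded. ∎

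### C.3 Proof of Theorem 2

We may assume $\mathcal E(u)<\infty$. The samples $Q_k$ are mean-square continuous in $x$, so we may take jointly measurable versions and use Fubini's theorem.

The complement of $Z$ contributes at most $C\mathcal E(u)$ to the lost area. For $x\in Z$, apply Theorem 1 with the matrices of Lemma 3 and $\Lambda=2$. Since a probability is at most $1$,

$$\mathbb P(x\text{ is lost})\le C\Big(\frac{|u(x)|^2}{\rho_0^2}+\min\Big\{1,|A_0-I|^2+\sum_k\beta_k^2\Big\}+\min\Big\{1,\sum_{k<K}\nu_k^2\Big\}\Big).$$

Integrate over $U\cap Z$ and apply Lemma 3. If $n=0$, then $\sum_{k<K}\nu_k^2=\sigma^2\sum_{k<K}\rho_k^{-\alpha}$, which gives the last assertion. ∎

## Appendix D. Proof of the results on the limits of the method

### D.1 Proof of Theorem 3

Fix $x\in D(0,r)$ and change $u(x)$ to $0$ at this single point. This changes neither $q$ nor the iterates. For the modified flow and $A_k=I$, we have $\lambda_0^*=\lambda_0$ and $\beta_k\le\pi Jr^2/\rho_k^3$.

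Let $K'$ be the last index with $\rho_{K'}\ge J/8$, so that $\rho_{K'}<J/4$. Then $\sum_{k\le K'}\beta_k^2\le C(r/J)^4$. For large $C_0$, Theorem 1 with depth $K'$ gives $|t_{K'}|\le\rho_{K'}$ with probability at least $1/2$.

The remaining steps move $t$ by at most $\sum_{k\ge K'}\rho_k=2\rho_{K'}$. On this event, $|t_k|\le3J/4$ for all $k\ge K'$, whereas the true displacement has length $J$. ∎

### D.2 Proof of Theorem 4

Flows in $\mathcal U_\varepsilon$ satisfy (3) with constant $4$. They also satisfy $\mathcal E(u)\le2\varepsilon^2$ and $\int_U|u|^2\le\varepsilon^2$. Since $\sigma^2\rho_K^{-\alpha}\le\varepsilon^2$, part (i) follows from Theorem 2.

For (ii), divide $U$ into squares $U_j$ of side $h$, where $1/h$ is an integer. For a binary vector $a=(a_j)$, define

$$u_a(y)=\big(a_j\,\varepsilon\min\{h/4,\operatorname{dist}(y,\partial U_j)\},\ 0\big)\qquad(y\in U_j),$$

and $u_a=0$ outside $U$. Then $u_a\in\mathcal U_\varepsilon$, and $\varphi_a=\mathrm{id}+u_a$ maps each square into itself. Let $a$ and $a'$ differ only at $j$. We bound the Kullback–Leibler divergence between the two laws of the data.

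Split $g=g_1+g_2$ into independent parts with spectra in $\{|\omega|\le1/h\}$ and its complement. Revealing $g_1$ can only increase the divergence. Conditionally on $g_1$, the data are Gaussian with mean $(g_1,g_1\circ\varphi_a)$ and covariance $\sigma^2I+T_a\mathcal KT_a^*$. Here $\mathcal K$ is the covariance operator of the stationary field $g_2$, and $T_af=(f,f\circ\varphi_a)$ has norm at most $\sqrt5$ on $L^2$.

For $|y-y'|\le h$, condition (1) gives $\mathbb E|g_1(y)-g_1(y')|^2\le Ch^{\alpha-2}$. The two means differ only on $U_j$, so their expected squared $L^2$ distance is at most $Ch^\alpha$.

Next, $T_a-T_{a'}=(T_a-T_{a'})\mathbf 1_{U_j}$. Since $\alpha>1$, the Hilbert–Schmidt norm satisfies

$$\|T_a\mathcal KT_a^*-T_{a'}\mathcal KT_{a'}^*\|_{HS}^2\le C\|\mathbf 1_{U_j}\mathcal K\|_{HS}^2\le Ch^2\int_{|\omega|>1/h}S^2\le Ch^{2\alpha}.$$

For Gaussian vectors with means $m_0,m_1$ and covariances $\Gamma_0,\Gamma_1\ge\sigma^2I$, the divergence is at most

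$$\frac{|m_0-m_1|^2}{2\sigma^2}+\frac{\|\Gamma_0-\Gamma_1\|_{HS}^2}{2\sigma^4}.$$

Indeed, the covariance part of the symmetrized divergence equals $\frac12\operatorname{tr}\big(\Gamma_1^{-1}(\Gamma_0-\Gamma_1)\Gamma_0^{-1}(\Gamma_0-\Gamma_1)\big)$. Apply this bound to increasing finite orthonormal families of test functions that generate the data, and pass to the monotone limit. After averaging over $g_1$, the divergence is at most

$$C\big(h^\alpha/\sigma^2+h^{2\alpha}/\sigma^4\big).$$

We can therefore choose $h\ge c\sigma^{2/\alpha}$ so that it is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

On the central square of $U_j$, of side $h/2$, the flows $u_a$ and $u_{a'}$ differ by $\varepsilon h/4$. At each of its points, the probabilities of an error of at least $\varepsilon h/8$ under $a$ and under $a'$ thus add up to at least $1/2$. Averaged over all $a$, this probability is at least $1/4$. The central squares have total area $1/4$, so some $a$ has an expected error area of at least $1/16$. ∎

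### D.3 Proof of Theorem 5

Put $v_k=(t_k-u(x))/\rho_k$ and

$$P_k(y)=\rho_k^{-H}(G_{\rho_k}*p)(\varphi(x)+\rho_ky),\qquad Y_k=\big[\rho_k^{-H}(G_{\mu\rho_k}*p)(\varphi(x)+\mu\rho_kz)\big]_{z\in W}.$$

Then $Y_k=\rho_k^{-H}Q_k$. Both variants make a step towards $Y_k$ on the manifold $(v,L)\mapsto[P_k(v+Lz)]_{z\in W}$, and then double $v$.

Let $L_*=I$ in variant (a) and $L_*=\mu I$ in variant (b). Since $|t_{k+1}-t_k|\le\rho_k$, the convergence in question would imply

$$|v_k|\le2\ \text{ for all }k,\qquad L_k\to L_* . \tag{8}$$

We regard $X_k=(P_k,Y_k)$ as an element of the separable Banach space $\mathcal X=C^1(\overline{D(0,10)})\times\mathbb R^N$, taken modulo a common constant.

**Step 1: every finite pattern recurs.** By scale invariance, $(X_k)$ is a stationary Gaussian sequence. Its correlations tend to zero, because functions with spectrum in an annulus are dense for the norm in (1). It is therefore mixing.

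We claim that $(X_0,\dots,X_j)$ has full support in $\mathcal X^{j+1}$. For a centered Gaussian law, it suffices that every nonzero continuous linear functional have positive variance [25]. The value of such a functional is $\langle p,\sum_iG_{r_i}*\Theta_i\rangle$. Here the $\Theta_i$ are compactly supported distributions, not all zero, and the $r_i$ run through $\rho_0,\dots,\rho_j,\mu\rho_0,\dots,\mu\rho_j$. These radii are distinct because $1<\mu<2$. Zero variance would mean that

$$\sum_ie^{-r_i^2|\omega|^2/4}\,\hat\Theta_i(\omega)=0\quad\text{for all }\omega .$$

Among the nonzero $\Theta_i$, take the one with the smallest radius. All the $\hat\Theta_i$ grow at most polynomially, so the identity forces its Fourier transform to have Gaussian decay. It is then an analytic function with compact support, and hence zero. This contradiction proves the claim.

By the ergodic theorem, for any nonempty open sets $O_0,\dots,O_j\subset\mathcal X$, almost surely there are infinitely many $k$ with $X_{k+i}\in O_i$ for all $0\le i\le j$.

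**Step 2: a pattern that expels every state.** Take $P(y)=e^{y_1}+e^{y_2}$ and $f(v,L)=[P(v+Lz)]_{z\in W}$. In both variants, $Df(v,L_*)$ is injective. Indeed, its value on an affine field $\xi$ has entries

$$\sum_{i=1,2}e^{v_i+(L_*z)_i}\xi_i(z).$$

On a row of $W$, this has the form $(c_1+c_2z_1)e^{\gamma z_1}+c_3+c_4z_1$ with $\gamma\in\{1,\mu\}$. By Rolle's theorem, such a function has at most three zeros unless all its coefficients vanish. Each row has five points, so $Df(v,L_*)\xi=0$ implies $\xi=0$.

First let $Y=f((\frac12,0),L_*)$. At $(v,L_*)$, the residual lies in the span of the two translation tangent vectors. The least squares step thus has zero matrix part, and its translation part is

$$\big(e^{1/2-v_1}-1,\ e^{-v_2}-1\big).$$

It leads to a point whose first coordinate is at least $1/2$. At $v=0$ its length is $\sqrt e-1<1$. By continuity and compactness, there are $c_*>0$ and a neighborhood $O$ of $(P,Y)$ such that, for data in $O$, $|v|\le2$ and $|L-L_*|\le c_*$:

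- an accepted step ends at a point $v'$ with $|v'|\ge c_*$;
- the step is accepted whenever $|v|\le c_*$.

Whether or not the step is accepted, the next level therefore starts with $|v|\ge2c_*$.

Next let $Y'=R\mathbf 1$, where $\mathbf 1$ is the vector of ones. The vector $\partial_{v_1}f$ has positive entries, so $\mathbf 1$ is never orthogonal to the tangent space. For large $R$, the step is then longer than $2$ at every $(v,L_*)$ with $|v|\le2$. After decreasing $c_*$ if necessary, there is a neighborhood $O'$ of $(P,Y')$ on which every step from $|v|\le2$, $|L-L_*|\le c_*$ is discarded.

Choose $j$ with $2^{j+1}c_*>2$. By Step 1, almost surely there are arbitrarily large $k$ with $X_k\in O$ and $X_{k+1},\dots,X_{k+j}\in O'$. If (8) held, a sufficiently large such $k$ would give $|v_{k+j+1}|\ge2^{j+1}c_*>2$, which contradicts (8). Hence (8) fails almost surely. ∎
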